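# Dimension-free guarantees for chance-constrained programs with independent binary uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs with one chance constraint whose coefficients are affine in $m$ independent binary variables, so that there are $2^m$ scenarios. We seek a solution that costs no more than the true optimum at tolerance $\epsilon$ and fails with probability at most $\rho\epsilon$. If every variable takes each value with probability at least a fixed $p>0$, we show that $\rho$ can be made independent of the dimension. One linear program of polynomial size, built without sampling, achieves $\rho=O(\log(2/\epsilon))$, and $\rho=\log_2(1/\epsilon)+9$ for fair bits. A randomized algorithm, polynomial in the input length and $1/\epsilon$, achieves a factor that depends only on $p$. When the deterministic constraints are given by a separation oracle, the first guarantee is optimal up to a factor $O(\log\log(1/\epsilon))$, and a power of $1/\epsilon$ in the running time of the second is unavoidable.

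## 1 Introduction

A chance-constrained problem asks for the cheapest decision that satisfies a random constraint with prescribed probability:
$$(\mathrm P_\epsilon)\qquad \min\{c^\top x:\ \mathbb P(a^\top x\ge b)\ge 1-\epsilon,\ x\in X\subseteq\mathbb R^n\}.$$
Angulo [1] asked whether this problem can be solved without sampling when the distribution has a short description but exponentially many outcomes. In his model, $a=\bar a+Az$ with $z$ uniform on the vertices of a binary polytope, and $k-1$ scenarios may be violated. For the $m$-dimensional hypercube, he gives a linear programming (LP) formulation of size $O(k^2m)$ for the Conditional Value-at-Risk (CVaR) restriction. For binary $x$, he derives from it an exact integer program. Non-uniform distributions are left as an open question.

**Example 1.** Let $n$ assets independently yield a gain or a loss with equal probability, as in [1]. A tolerance of $1\%$ corresponds to $k\approx 2^n/100$. Formulations of size polynomial in $k$ are thus compact only for exponentially small tolerances.

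Several obstacles appear at general tolerances:

- The feasible set is nonconvex, and evaluating the probability is #P-hard [15]. Convexity theorems such as [17] require a log-concave density.
- CVaR is the tightest of the standard convex restrictions [20], but it can be infeasible when $(\mathrm P_\epsilon)$ is feasible. Recent analyses of its conservatism [4, 11] fix the distribution and let $\epsilon\to0$. Rescaling the scenarios can remove the conservatism, but leads to an NP-hard problem [7].
- Sample average approximation [18] is accurate, but requires solving an integer program. The approximation schemes in [9, 10] treat particular sets $X$ and make an additive error in the probability.

We call $x\in X$ a *$\rho$-approximate solution* if its cost is at most the optimal value of $(\mathrm P_\epsilon)$ and $\mathbb P(a^\top x<b)\le\rho\epsilon$. Neither the cost nor the right-hand side is relaxed. Imposing about $1/\epsilon$ sampled constraints gives $\rho=O(n)$ with constant probability [6]. We know of no earlier polynomial-time guarantee, for a general polytope $X$ in this model, that is independent of the dimension.

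Our contributions concern independent, possibly non-uniform, bits whose probabilities lie in $[p,1-p]$ for a fixed $p$:

- We show that CVaR loses only a logarithmic factor in the tolerance, and we determine this factor up to an additive constant. We also give an approximate LP formulation of CVaR of polynomial size at every tolerance. Together they yield $\rho=O(\log(2/\epsilon))$ deterministically.
- We give a randomized algorithm with constant $\rho$ that runs in time polynomial in the input length and $1/\epsilon$.
- We prove nearly matching lower bounds when $X$ is given by a separation oracle.

Section 2 states the assumptions and results. Section 3 derives the LP formulation, and Section 4 the constant-factor algorithm. Lower bounds appear in Section 5, extensions in Section 6, and concluding remarks in Section 7.

## 2 The approach

All data are rational, and $\epsilon\in(0,1)$ is encoded in binary.

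**Assumption 1.** We have $a=\bar a+Az$, where $z_1,\dots,z_m\in\{0,1\}$ are independent and $q_j:=\mathbb P(z_j=1)\in[p,1-p]$ for some $0<p\le 1/2$.

**Assumption 2.** $X$ is a rational polytope, given by a separation oracle and a bound on the encoding length of its inequalities.

An explicit list of inequalities is a special case of Assumption 2. Define
$$f_x(z):=b-x^\top(\bar a+Az),\qquad \operatorname{risk}(x):=\mathbb P(f_x(z)>0),$$
$$L:=\ln\frac1\epsilon,\qquad \kappa:=\frac{1-p}{p\ln(1/p)}.$$
For $p=1/2$ we have $\kappa L=\log_2(1/\epsilon)$.

**Theorem 1.** *Under Assumption 1, one can construct, in time polynomial in the input length and $1/p$, a linear system whose projection $\mathcal F$ onto the $x$-space satisfies*
$$\{x:\operatorname{risk}(x)\le\epsilon\}\ \subseteq\ \mathcal F\ \subseteq\ \{x:\operatorname{risk}(x)<(\kappa L+9)\epsilon\}.$$
*Hence any minimizer of $c^\top x$ over $X\cap\mathcal F$ is a $(\kappa L+9)$-approximate solution.*

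The system adds only continuous variables, and Theorem 1 places no condition on $X$.

**Theorem 2.** *For every fixed $p$ there are a constant $C$ and a randomized algorithm with the following properties under Assumptions 1 and 2. It runs in time polynomial in the input length and $1/\epsilon$. Every point it returns lies in $X$ and has risk at most $C\epsilon$. If $(\mathrm P_\epsilon)$ is feasible, it returns a $C$-approximate solution with probability at least $1/2$.*

**Theorem 3.** *Let $\rho\ge1$ and let $m\ge4\rho$ be even. There are $\epsilon\in[2^{-m},2^{-m/2}]$ and a family of feasible instances, with $n=m$, $p=1/2$ and input length polynomial in $m$, such that the following holds. Any randomized algorithm that finds a $\rho$-approximate solution with probability at least $1/2$ needs at least $\frac18\epsilon^{-1/(2\rho)}-1$ calls to the separation oracle of $X$ in the worst case.*

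In the oracle model, polynomial time therefore forces $\rho=\Omega(L/\log L)$, and constant $\rho$ forces a power of $1/\epsilon$.

For $\alpha>0$, let $D_\alpha$ be the set of means of distributions on $\{0,1\}^m$ whose density with respect to $\mathbb P$ is at most $1/\alpha$. These are the zonoid regions of [16]. They shrink as $\alpha$ grows and are empty for $\alpha>1$. The CVaR of an affine function at level $\alpha$ is its maximum over $D_\alpha$. For fair bits, $kD_{k/2^m}$ is the polytope $\operatorname{conv}(Y_{k,m})$ of [1], spanned by the sums of $k$ distinct binary vectors.

We use two elementary facts. First, for affine $f$,
$$f\le 0\text{ on }D_\alpha\quad\Longrightarrow\quad \mathbb P(f>0)<\alpha. \tag{1}$$
Otherwise the conditional mean of $z$ given $f>0$ would lie in $D_\alpha$.

Second, relative entropy with respect to a product measure is superadditive. Writing $\mathrm{KL}$ for the relative entropy of two Bernoulli laws, we get
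$$\sum_j \mathrm{KL}(y_j\,\|\,q_j)\le\ln(1/\alpha)\qquad\forall y\in D_\alpha. \tag{2}$$

## 3 A polynomial formulation for every tolerance

### 3.1 Comparing the chance constraint with CVaR

Complementing and permuting variables preserves Assumption 1, so every affine function can be put in the form required below. The exchange of prefixes in the proof is a reflection argument taken from Keller and Klein [14], who also study the vertex boundary of halfspaces. Their inequality loses a shift by the largest coefficient. We avoid that loss by applying the exchange only away from the boundary.

**Lemma 4.** *Let $f(z)=f_0+\sum_jf_jz_j$ with $f_1\ge\dots\ge f_m\ge0$. Let $H=\{z\in\{0,1\}^m:f(z)>0\}$ and $\eta=\mathbb P(H)$. If $f(y)>0$ for some $y\in D_\alpha$, then*
$$\alpha<7\eta+\sum_{j=1}^m\frac{1-q_j}{q_j}\,\mathbb P(z\in H,\ z_1=\dots=z_j=1) \tag{3}$$
*and*
$$\alpha(1-y_1)\le 4\eta/p. \tag{4}$$

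*Proof.* There is $\varphi:\{0,1\}^m\to[0,1]$ with $\mathbb E\varphi=\alpha$ and $\mathbb E[\varphi z]=\alpha y$. Thus $\mathbb E[\varphi f]>0$, and so $\eta>0$.

Let $B_0$ consist of the points outside $H$ that cannot be moved into $H$ by changing one coordinate. Since the coefficients are sorted, every other point outside $H$ enters $H$ when its first zero is changed to one. Let $B_j$ consist of those whose first zero is in position $j$. Changing that zero is injective on $B_j$, so $\mathbb P(B_j)$ is at most the $j$-th term of the sum in (3).

We claim that
$$\mathbb E[\varphi\,\mathbf 1_{B_0}]<6\eta. \tag{5}$$
Summing $\varphi$ over $H,B_0,B_1,\dots,B_m$ then gives (3). The points with $z_1=0$ lie in $H\cup B_0\cup B_1$, so (5) also gives $\alpha(1-y_1)\le(6+1/p)\eta\le4\eta/p$.

To prove (5), we may assume $\mathbb P(B_0)\ge2\eta$. Let $\delta\ge0$ be the least number for which $B':=\{v\in B_0:f(v)\ge-\delta\}$ has probability at least $2\eta$. By the definition of $B_0$,
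$$v\in B',\ v_j=0\quad\Longrightarrow\quad f_j\le -f(v)\le\delta. \tag{6}$$
If $\delta=0$, the points of $B'$ would maximize $f$, contradicting $\eta>0$. Hence $\delta>0$.

Fix $s\ge0$ and consider a pair $(z,v)$ with $f(z)>s+2\delta$ and $v\in B'$. The partial sums $\Delta_i=\sum_{j\le i}f_j(z_j-v_j)$ end above $2\delta$. Let $t$ be the first index with $\Delta_t>\delta$. The increment at $t$ is positive, so $v_t=0$, and (6) gives $\Delta_t\le2\delta$.

Exchange the first $t$ coordinates of $z$ and $v$. The new pair $(z',v')$ satisfies
$$f(z')=f(z)-\Delta_t>s,\qquad f(v')=f(v)+\Delta_t>0.$$
By independence, the exchange preserves $\mathbb P\otimes\mathbb P$. It is injective, because $t$ is the first index with $\sum_{j\le t}f_j(v'_j-z'_j)>\delta$. Therefore
$$2\eta\,\mathbb P(f>s+2\delta)\le\eta\,\mathbb P(f>s).$$
It follows that
$$\mathbb E\max(f,0)\le\sum_{i\ge0}2\delta\,\mathbb P(f>2i\delta)\le4\delta\eta.$$
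As $\mathbb E[\varphi f]>0$, we get $\mathbb E[\varphi\,\mathbf 1_{\{f\le-\delta\}}]<4\eta$. By the minimality of $\delta$, the part of $B_0$ where $f>-\delta$ has probability less than $2\eta$. This proves (5). ∎

**Proposition 5.** *If $f$ is affine and $\mathbb P(f>0)\le\epsilon$, then $f\le0$ on $D_{(\kappa L+8)\epsilon}$.*

*Proof.* It suffices to bound the sum in (3) by $(\kappa L+1)\epsilon$. Let $\Pi_j=q_1\cdots q_j$, and let $l\ge0$ be the largest index with $\Pi_l\ge\epsilon$. The $j$-th term is at most $(1/q_j-1)\min(\epsilon,\Pi_j)$.

By convexity, $e^t-1\le\kappa t$ for $0\le t\le\ln(1/p)$. The terms with $j\le l$ thus add up to at most $\kappa\epsilon\ln(1/\Pi_l)$, which settles the case $l=m$. If $l<m$, then $\Pi_l/\epsilon\in[1,1/p]$, and the remaining terms add up to at most
$$\sum_{j>l}(\Pi_{j-1}-\Pi_j)\le\Pi_l\le\epsilon+\kappa\epsilon\ln(\Pi_l/\epsilon).$$
Adding the two bounds completes the proof. ∎

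In the notation of [1], let $v_k(x)$ be the $k$-th smallest scenario value and $\bar\sigma_k(x)$ the average of the $k$ smallest. For fair bits, Proposition 5 gives a converse to the inequality $\bar\sigma_k\le v_k$:
$$v_k(x)\le\bar\sigma_{k'}(x)\qquad\text{whenever}\qquad k(m-\log_2k+8)\le k'\le2^m.$$

**Example 2.** Let all $q_j=p$ and $f(z)=\sum_jz_j-(m-1)$. Then $\epsilon:=\mathbb P(f>0)=p^m$ and $\mathbb P(f=0)=\kappa L\epsilon$. Conditioning on $f\ge0$ gives a point of $D_{(\kappa L+1)\epsilon}$ where $f$ is positive. So, for every $p$, the additive constant 8 cannot be replaced by 1.

### 3.2 Representing CVaR

The dynamic program in [1] splits a number of scenarios between $z_t=0$ and $z_t=1$. We split a probability instead, as in the decomposition of CVaR in [21], and round it to a geometric grid, as in [8, 22].

**Proposition 6.** *Given rational $\alpha>0$ and $\delta\in(0,1]$, one can construct an extended formulation of a polytope $R$ with $D_{(1+\delta)\alpha}\subseteq R\subseteq D_\alpha$, in time polynomial in the input length and $1/\delta$.*

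*Proof.* Let $\gamma=\delta/(2m+2)$, so that $(1+\gamma)^{m+1}\le1+\delta$. Let $\Gamma$ consist of $1,(1+\gamma)^{-1},(1+\gamma)^{-2},\dots$, down to the first value that is at most $p^m$.

Build a network with nodes $(t,u)$ for $1\le t\le m+1$ and $u\in\Gamma$. For each $t\le m$, each triple $e=(u,u_0,u_1)\in\Gamma^3$ and each label $s\in\{0,1\}$, include an arc from $(t,u)$ to $(t+1,u_s)$ with flow $w^t_{e,s}\ge0$. Impose
$$u\,w^t_{e,s}\le(1+\gamma)\,\mathbb P(z_t=s)\,u_s\,(w^t_{e,0}+w^t_{e,1}),\qquad y_t=\sum_ew^t_{e,1}. \tag{7}$$
Let $R(t,u)$ be the set of vectors $(y_t,\dots,y_m)$ given by such unit flows from $(t,u)$ to the last layer. Let $D(t,u)$ be the region $D_u$ of $(z_t,\dots,z_m)$. We claim that
$$D(t,u)\subseteq R(t,u)\subseteq D\big(t,\ u(1+\gamma)^{-(m+1-t)}\big).$$

For the second inclusion, follow a random path that leaves each node along an arc chosen in proportion to its flow. Its sequence of labels has mean $y$. We show by backward induction that, from any visited node $(t,u)$, the remaining labels have density at most $(1+\gamma)^{m+1-t}/u$. This holds for $t=m+1$ because $u\le1$. Given the triple $e$ of the next arc, (7) bounds the probability of label $s$ by $(1+\gamma)\mathbb P(z_t=s)u_s/u$. Multiplying by the bound at $(t+1,u_s)$ and averaging over $e$ completes the induction.

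For the first inclusion, we again use backward induction. Take a distribution with density at most $1/u$, and let $\lambda_s$ be the probability it gives to $z_t=s$. Set $\alpha_s=u\lambda_s/\mathbb P(z_t=s)\le1$. If $\lambda_s>0$, the conditional distribution of the later coordinates has density at most $1/\alpha_s$.

Let $u_s$ be the largest element of $\Gamma$ not exceeding $\alpha_s$, or $\min\Gamma$ if there is none. In the latter case $D(t+1,u_s)$ is the whole cube. In both cases the conditional mean lies in $D(t+1,u_s)$, and $\alpha_s\le(1+\gamma)u_s$. Send $\lambda_s$ along the arc $(e,s)$, where $e=(u,u_0,u_1)$, and continue with $\lambda_s$ times the flow given by induction. The constraints (7) are homogeneous, so the combined flow is feasible. This proves the claim.

Finally, take $R=R(1,u)$ for the least $u\in\Gamma$ with $u\ge\alpha(1+\gamma)^m$. Either $u\le(1+\delta)\alpha$ or $D_u$ is the whole cube, so both required inclusions hold. If no such $u$ exists, then $(1+\delta)\alpha>1$, and we take $R=\emptyset$. ∎

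### 3.3 Completing the formulation

*Proof of Theorem 1.* Proposition 6, with $1/\delta=O(\kappa L+1)$, gives a polytope $R$ with
$$D_{(\kappa L+9)\epsilon}\subseteq R\subseteq D_{(\kappa L+8)\epsilon}.$$
Let $\mathcal F=\{x:f_x\le0\text{ on }R\}$. The two inclusions follow from Proposition 5 and (1). If $R$ is empty, then $\mathcal F=\mathbb R^n$. Otherwise, write the formulation of $R$ as $Ey+Fw=g$, $w\ge0$. As in [1], LP duality shows that $\mathcal F$ is the projection of
$$g^\top\pi+\bar a^\top x\ge b,\qquad E^\top\pi=A^\top x,\qquad F^\top\pi\le0.\qquad∎$$

## 4 A constant factor

The logarithm in Proposition 5 comes from the largest coefficients of $f$. Conditioning on the corresponding variables removes it and leaves a nonconvex problem in $O(L)$ dimensions. There, $e^{O(L)}$ repetitions of a sampled LP lose only a constant factor.

Separating large from small coefficients is a familiar device [9, 10], and so is repeated sampling [3]. The difficulty is that we do not know which coefficients are large at an optimal solution, and enumerating them takes time $m^{\Theta(L)}$. We recover them from dual solutions.

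Throughout this section, $p$ is fixed and implied constants depend only on $p$. We assume that $\epsilon$ is below a small constant, since otherwise Theorem 1 implies Theorem 2.

### 4.1 Conditioning on few variables

For affine $f$, let
$$\beta(f):=\sup\{\alpha:\ f(y)>0\text{ for some }y\in D_\alpha\},$$
with $\sup\emptyset=0$. This is the buffered probability of exceedance [19]. By (1) and Jensen's inequality,
$$\mathbb P(f>0)\le\beta(f)\le\mathbb Ee^{\theta f}\qquad\forall\theta\ge0. \tag{8}$$
We write $\beta(f\mid z_I)$ for the value of $\beta$ after the variables in $I$ are fixed. Let
$$\operatorname{ext}(y):=\{j:\min(y_j,1-y_j)\le p/2\}.$$
By (2) and Pinsker's inequality, $|\operatorname{ext}(y)|\le2p^{-2}\ln(1/\alpha)$ for $y\in D_\alpha$.

We first need a reverse Chernoff bound that does not depend on $m$.

**Lemma 7.** *If $f$ is affine and $0<\mathbb P(f>0)\le\epsilon$, then $\mathbb Ee^{\theta f}=O(L^2\epsilon)$ for some $\theta\ge0$.*

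*Proof.* Assume all $f_j\ge0$ for $j\ge1$, and let $H=\{f>0\}$. Put $Z=\mathbb Ee^{\theta f}$ and $\theta_j=\theta f_j$. Let $\mu$ be the product measure with density $e^{\theta f}/Z$. Its marginals satisfy
$$1-\mu_j\le e^{-\theta_j}/p,\qquad \mu_j-q_j\ge q_j(1-q_j)(1-e^{-\theta_j}). \tag{9}$$
As $\theta\to\infty$, we have $\mu(H)\to1$. Take the first $\theta$ at which $Z=\epsilon$ or $\mu(H)=1/2$. In the first case we are done, so assume $Z\ge\epsilon$ and $\mu(H)=1/2$.

Let $V=\sum_j\min(\theta_j^2,1)$. By (9), $\operatorname{Var}_\mu(\theta f)=O(V)$, and the relative entropy of $\mu$ with respect to $\mathbb P$ is $\Omega(V)$. That entropy equals $\mathbb E_\mu[\theta f]-\ln Z$, which is at most $O(\sqrt V)+L$ because zero is a median of $\theta f$. Hence $V=O(L)$.

Partition the coordinates into $N\le V+1$ groups. Each $j$ with $\theta_j>1$ forms its own group, and every other group has $\sum\theta_j^2\le2$. Draw $z,z'$ independently from $\mu$, and change $z$ into $z'$ one group at a time. Each intermediate point has law $\mu$.

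A given step decreases $\theta f$ by more than $s>0$ with probability at most $e^{1-s}/p$. For the first kind of group this follows from (9), and for the second from Hoeffding's inequality. Choose $s$ so that this bound equals $1/(8N)$.

With probability $1/4$, we have $z\in H$ and $z'\notin H$, and then some step leaves $H$. Thus
$$\tfrac14\le N\,\mu(0<\theta f\le s)+\tfrac18.$$
Therefore $\epsilon\ge\mathbb P(H)\ge Ze^{-s}/(8N)$, and $Z=O(N^2\epsilon)$. ∎

Let $U=\{2^{-i}:0\le i\le\lceil\log_2(1/\epsilon)\rceil\}$. We call its elements *levels*. A *window* is a set of at most $9\sqrt L\ln L+1$ consecutive levels.

**Lemma 8.** *There is an integer $h=O(\log^2L)$, depending only on $p$ and $\epsilon$, with the following property. Let $f$ be affine with $\mathbb P(f>0)\le\epsilon$, and suppose $f(y^0)>0$ for some $y^0\in D_\epsilon$. Let $J=\operatorname{ext}(y^0)$. List the other indices as $j_1,j_2,\dots$ by nonincreasing $|f_j|$, and put $I_t=\{j_1,\dots,j_t\}$. Then:*

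*(i) For some $t^*\le h$, we have $\mathbb E\,\beta(f\mid z_{J\cup I_{t^*}})=O(\epsilon)$.*

*(ii) For some window $W$, we have $\sum_{u\in U\setminus W}u\,\mathbb P\big(\beta(f\mid z_J)\ge u\big)=O(\epsilon)$.*

*Proof.* Assume all $f_j\ge0$ for $j\ge1$. Since $f(y^0)>0$, Lemma 7 applies. Take $\theta,Z,\mu,H$ from its proof.

(i) By (2),
$$\sum_j\mathrm{KL}(y^0_j\|\mu_j)=\sum_j\mathrm{KL}(y^0_j\|q_j)-\theta f(y^0)+\ln Z\le\ln(Z/\epsilon)=O(\log L).$$
Call $j\notin J$ *exceptional* if $\mu_j>1-p/4$. Such an index has $y_j^0<1-p/2$. By Pinsker's inequality, the number $n_0$ of exceptional indices is $O(\log L)$.

Let $r_t$ be the length of the initial run of ones in $z_{j_{t+1}},z_{j_{t+2}},\dots$. Applying (3) for each value of $z_{J\cup I_t}$ gives
$$\mathbb E\,\beta(f\mid z_{J\cup I_t})\le7\epsilon+\mathbb E[r_t\mathbf 1_H]/p.$$
It remains to find $t\le h$ with $\mathbb E[r_t\mathbf 1_H]=O(\epsilon)$.

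On $H$ we have $\mathbb P\le Z\mu$. Also, $\mu(r_t\ge i)\le(1-p/4)^{i-n_0}$. Hence there is an integer $l=O(\log L)$, depending only on $p$ and $\epsilon$, such that $l\ge\max(1,n_0,\ln(Z/\epsilon))$ and
$$\mathbb E[\max(r_t-l,0)\,\mathbf 1_H]\le Z\sum_{i>l}(1-p/4)^{i-n_0}\le\epsilon\qquad\forall t. \tag{10}$$
Set $h=l^2$. If at most $h$ indices lie outside $J$, let $t^*$ be their number, so that $r_{t^*}=0$.

Otherwise, let $\Sigma=\sum_{i=0}^{l-1}\min(r_{il},l)$. Its terms depend on disjoint blocks of variables. Under $\mu$, each term minus the number of exceptional indices in its block is stochastically dominated by a geometric variable with ratio $1-p/4$. So $\mathbb E_\mu e^{\gamma\Sigma}\le2^le^{\gamma n_0}$ for some constant $\gamma\in(0,1]$, and
$$\mathbb P(H,\ \Sigma\ge s)\le\epsilon\min(1,e^{3l-\gamma s}).$$
Summing over $s$ gives $\mathbb E[\Sigma\mathbf 1_H]=O(l\epsilon)$. One of the $l$ terms therefore contributes $O(\epsilon)$, and (10) proves (i).

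(ii) Let $\Lambda=\ln\mathbb E[e^{\theta f}\mid z_J]$, which is a constant plus $\sum_{j\in J}\theta_jz_j$. Let $\bar\Lambda=\mathbb E_\mu\Lambda$.

For $|\lambda|\le1/2$, the second derivative of $\lambda\mapsto\ln\mathbb E_\mu e^{\lambda\Lambda}$ is the variance of $\Lambda$ under the measure with parameter $(1+\lambda)\theta$. By (9), this is at most $\sum_{j\in J}\theta_j^2e^{-\theta_j/2}/p=O(|J|)=O(L)$. By (8) and Markov's inequality,
$$u\,\mathbb P\big(\beta(f\mid z_J)\ge u\big)\le u^{-\lambda}\,\mathbb Ee^{(1+\lambda)\Lambda}=Zu^{-\lambda}\,\mathbb E_\mu e^{\lambda\Lambda}\le Ze^{\lambda(\bar\Lambda-\ln u)+O(\lambda^2L)}.$$
Let $W=\{u\in U:|\ln u-\bar\Lambda|\le3\sqrt L\ln L\}$. For $u\notin W$, one of the choices $\lambda=\pm L^{-1/2}$ makes the bound $O(Z/L^3)=O(\epsilon/L)$. There are $O(L)$ levels, so (ii) follows. ∎

### 4.2 The algorithm

The following is an algorithmic form of a duality principle in robust optimization [2].

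**Lemma 9.** *Consider an LP over a polytope as in Assumption 2, with additional constraints $g_i(x,y)\le0$ for all $y\in R_i$. Let each $g_i$ be affine in each argument, and let each $R_i$ be a nonempty polytope with a given extended formulation. In polynomial time one can solve the LP and find points $y^i\in R_i$ such that imposing only $g_i(x,y^i)\le0$ gives the same optimal value, possibly $+\infty$.*

*Proof.* The ellipsoid method solves the LP and produces polynomially many inequalities that determine its value [13]. Compute optimal dual multipliers, or Farkas multipliers, for these inequalities. For each $i$, let $y^i$ be the weighted average of the points of $R_i$ that occur, or any point of $R_i$ if their total weight is zero. Since $g_i$ is affine in $y$, the aggregated multipliers certify the same value. ∎

We call the points $y^i$ *certificates*. Constraints with an empty $R_i$ are simply omitted.

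For an index set $I$, let $f_x^I(z)$ be the sum of the terms of $f_x(z)$ that involve $z_j$, $j\in I$. Let $D^I_\alpha$ be the region of $z_I$. Proposition 6 gives a polytope $R^I_\alpha$ with
$$D^I_{2\alpha}\subseteq R^I_\alpha\subseteq D^I_\alpha.$$
Let $M$ bound the sum of the absolute values of all coefficients of $f_x$, including the constant term, over $x\in X$. Put $C_0=8/p^2$.

**Initialization.** Minimize $c^\top x$ over $X$ subject to $f_x\le0$ on $R_\epsilon^{\{1,\dots,m\}}$. If there is a solution, *accept* it. Let $y^0\in D_\epsilon$ be the certificate, and set
$$J=\operatorname{ext}(y^0),\qquad \bar J=\{1,\dots,m\}\setminus J,\qquad \ell_x=f_x-f_x^{\bar J},\qquad d=|J|+|U|+2.$$
The function $\ell_x$ depends only on $z_J$, and $d=\Theta(L)$.

We introduce a variable $s_u$ for each level $u$, as a threshold that $f_x^{\bar J}$ should exceed with probability $O(u)$. Define
$$\omega(x,s):=\sum_{u\in U}u\,\mathbb P\big(\ell_x(z)+s_u>0\big).$$
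It can be computed by listing the $2^{|J|}=e^{O(L)}$ values of $z_J$.

For $u\in U$ and $|I|\le h$, a *table* is a map $\tau:\{0,1\}^I\to U$ such that $\tau\ge u$, $\mathbb E\tau\le3u$, and each set $\{\tau\ge v\}$ consists of the binary points of a halfspace. Its values lie between $u$ and $3up^{-h}$, so it is determined by $O(h)$ halfspaces. By Cramer's rule, these can be given integer coefficients of $O(h\log h)$ bits. A table is thus specified by $O(h^3\log h)$ bits.

**A trial** consists of the following steps. The constant $C_2$ is fixed in Section 4.3.

1. Choose a window $W$ uniformly at random.
2. Draw a sample $\mathcal S$ of $2d\lceil1/\epsilon\rceil$ independent pairs $(z,u)\in\{0,1\}^J\times U$, with probabilities proportional to $u\,\mathbb P(z_J=z)$.
3. Set $I=\emptyset$, and repeat steps 4–7 at most $h+1$ times.
4. For each $u\in W$, choose the bits of a table $\tau_u$ on $\{0,1\}^I$ at random. End the trial if they do not define a table.
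5. With $T=\bar J\setminus I$, solve
$$\begin{aligned}
(\mathrm Q)\quad\min\ \ &c^\top x\\
\text{s.t.}\ \ &\ell_x(z)+s_u\le0&&\forall(z,u)\in\mathcal S &&\text{(a)}\\
&f_x^{\bar J}(y)\le s_u&&\forall u\in U\setminus W,\ y\in R^{\bar J}_u &&\text{(b)}\\
&f_x^I(z)+f_x^T(y)\le s_u&&\forall u\in W,\ z\in\{0,1\}^I,\ y\in R^T_{C_0\tau_u(z)} &&\text{(c)}\\
&x\in X,\quad s\in[-M,M]^U.
\end{aligned}$$
Break ties by minimizing lexicographically the vector in $\mathbb R^d$ formed by $c^\top x$, the coefficients of $\ell_x$, and $s$.
6. If there is a solution and $\omega(x,s)\le C_2\epsilon$, accept $x$.
7. Compute certificates, with one for each pair $(u,z)$ in (c). Add to $I$ a uniformly random element of the union of the sets $\operatorname{ext}(y)$ over the certificates for (c). End the trial if this union is empty.

The algorithm runs $e^{O(L)}$ independent trials and returns the cheapest accepted point, if there is one. Since $2^h=e^{O(L)}$, its running time is polynomial in the input length and $1/\epsilon$.

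### 4.3 Proof of Theorem 2

**Every accepted point has small risk.** The point accepted at initialization has risk below $2\epsilon$ by (1). For a solution of (Q), constraints (b) and (c) together with (1) give
$$\mathbb P(f_x^{\bar J}>s_u)\le6C_0u\qquad\forall u\in U.$$
Fix $z_J$, and let $u$ be the largest level with $\ell_x(z)+s_u>0$.

- If there is no such level, the conditional risk is at most $6C_0\epsilon$.
- If $u<1$, then $\ell_x(z)+s_{2u}\le0$, and the conditional risk is at most $12C_0u$.
- If $u=1$, the bound $12C_0u$ is trivial.

Hence $\operatorname{risk}(x)\le6C_0\epsilon+12C_0\,\omega(x,s)\le C\epsilon$, where $C=6C_0(1+2C_2)$.

Now let $x^*$ be optimal for $(\mathrm P_\epsilon)$, and write $f=f_{x^*}$ and $\ell=\ell_{x^*}$. If the initial LP has value at most $c^\top x^*$, we are done. Otherwise $f(y^0)>0$, and Lemma 8 provides $t^*$, $W$ and the sets $I_t$. It suffices to show that one trial accepts a point of cost at most $c^\top x^*$ with probability $e^{-O(L)}$.

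**The intended thresholds and tables.** Put $T_t=\bar J\setminus I_t$. For $0\le t\le t^*$ and $\sigma\in\mathbb R$, let
$$G_t(\sigma):=\mathbb E\,\beta\big(f^{T_t}-\sigma\ \big|\ z_{I_{t^*}\setminus I_t}\big).$$
Each $G_t$ is nonincreasing and right-continuous, and $G_0(M)=0$. By (8) and the tower property,
$$\mathbb P(f^{T_t}>\sigma)\le G_t(\sigma)\le1,\qquad \mathbb E\,G_t\big(\sigma-f^{I_t}(z)\big)=G_0(\sigma). \tag{11}$$
Define
$$s_u^*=\begin{cases}\min\{\sigma\ge-M:\ G_0(\sigma)\le u\}&\text{if }u\in W,\\[2pt] \max\{f^{\bar J}(y):\ y\in D^{\bar J}_u\}&\text{if }u\notin W.\end{cases}$$
Then $s^*\in[-M,M]^U$, and $(x^*,s^*)$ satisfies (b).

Suppose $\ell(z)+s_u^*>0$. If $u\notin W$, then $\beta(f\mid z_J)\ge u$. If $u\in W$, then $u<G_0(-\ell(z))$, and the levels with this property add up to at most $2G_0(-\ell(z))$. Moreover, $\mathbb E\,G_0(-\ell(z))=\mathbb E\,\beta(f\mid z_{J\cup I_{t^*}})$. The two parts of Lemma 8 therefore give
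$$\omega(x^*,s^*)\le C_1\epsilon$$
for a constant $C_1$. We set $C_2=16C_1+6$.

For $t\le t^*$, $u\in W$ and $z\in\{0,1\}^{I_t}$, let $\tau^t_u(z)$ be the least level that is at least
$$\max\big\{u,\ G_t(s_u^*-f^{I_t}(z))\big\}.$$
This is a monotone function of a linear form. By (11), $\mathbb E\tau_u^t\le u+2G_0(s_u^*)\le3u$. So $\tau^t_u$ is a table.

Let $(\mathrm Q_t)$ denote (Q) with the window $W$, the set $I_t$ and these tables. Only its constraints (a) depend on the sample.

**Good samples.** Call $\mathcal S$ *good* if $(x^*,s^*)$ satisfies (a), and the solution of every feasible $(\mathrm Q_t)$, $t\le t^*$, has $\omega\le C_2\epsilon$.

One sampled constraint cuts off a given $(x,s)$ with probability between $\omega(x,s)/2$ and $\omega(x,s)$. So the first condition holds with probability at least
$$(1-C_1\epsilon)^{2d\lceil1/\epsilon\rceil}\ge e^{-8C_1d}.$$

For the second condition we use the block argument of [5]. Fix $t$, and split $\mathcal S$ into $2d$ blocks of equal size. Project the feasible set of $(\mathrm Q_t)$ without (a) onto the space $\mathbb R^d$ of step 5. The constraints (a) are halfspaces there, and $\omega$ depends only on the projection.

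If $(\mathrm Q_t)$ is feasible, the projected points that lexicographically precede its solution form a convex set. By Helly's theorem, at most $d$ of the halfspaces already exclude this set. The projected solution is therefore also the solution for some $d$ of the blocks, and it satisfies the other $d$ blocks.

For a fixed choice of $d$ blocks, a solution with $\omega>C_2\epsilon$ satisfies the other blocks with probability at most $e^{-C_2d/2}$. A union bound over $t$ and the choice of blocks shows that $\mathcal S$ is good with probability at least
$$e^{-8C_1d}-(h+1)4^de^{-C_2d/2}\ \ge\ \tfrac12e^{-8C_1d}=e^{-O(L)}.$$

**The certificates reveal the next index.** Fix a good sample, and suppose the trial is solving $(\mathrm Q_t)$. If its value is at most $c^\top x^*$, its solution is accepted and the trial succeeds.

Otherwise $(x^*,s^*)$ is cut off by a certificate, which must belong to (c). So there are $u\in W$, $z\in\{0,1\}^{I_t}$ and a certificate $y$ such that, with $\sigma=s_u^*-f^{I_t}(z)$ and $\tau=\tau^t_u(z)$,
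$$y\in D^{T_t}_{C_0\tau},\qquad f^{T_t}(y)>\sigma,\qquad G_t(\sigma)\le\tau.$$
The first two statements give $\beta(f^{T_t}-\sigma)\ge C_0\tau>\tau$. For $t=t^*$ this contradicts the third, so $t<t^*$.

By (11), $\mathbb P(f^{T_t}>\sigma)\le\tau$. The index $j_{t+1}$ has the largest absolute coefficient in $f^{T_t}$. Applying (4) to $f^{T_t}-\sigma$ gives
$$\min(y_{j_{t+1}},\,1-y_{j_{t+1}})\le\frac{4\tau}{p\,C_0\tau}=\frac p2.$$
Thus $j_{t+1}$ is among the candidates in step 7.

**Probability of the right choices.** There are $O(L^2)$ windows. In each of at most $h+1$ rounds, the trial chooses $O(|W|h^3\log h)$ bits and one of $O(|W|2^hL)$ candidates. Given a good sample, it makes the intended choices until it succeeds with probability at least
$$\exp\big(-\sqrt L\,(\log L)^{O(1)}\big)\ge e^{-O(L)}.$$
This completes the proof. ∎

## 5 Lower bounds

Take fair bits and the constraint $\sum_jx_jz_j\ge1$, where $x_j=1-\xi_j/2$ and $\xi\in[0,1]^m$. The violated scenarios are the origin and the unit vectors $e_j$ with $\xi_j>0$. Hence
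$$\operatorname{risk}(x)=(1+|\operatorname{supp}\xi|)\,2^{-m}. \tag{12}$$

**Example 3.** Let $\epsilon=2^{1-m}$. Each point $\xi=e_j$ has risk $\epsilon$, while their average has risk $(\frac12\log_2(1/\epsilon)+1)\epsilon$. For fair bits, no convex set of any size can therefore improve the factor in Theorem 1 by more than $2+o(1)$.

*Proof of Theorem 3.* We use a standard hidden-set argument. Let $k=\lfloor m/(2\rho)\rfloor$, $\epsilon=k2^{-m}$ and $c=0$. For a set $S$ of $k-1$ indices, let $X_S$ be given by $\xi\in[0,1]^m$ and
$$\sum_{j\notin T}\xi_j\ge1\qquad\text{for all }T\text{ with }|T|=m/2\text{ and }S\not\subseteq T. \tag{13}$$
The indicator vector of $S$ lies in $X_S$ and has risk $\epsilon$.

Let $T(\xi)$ index the $m/2$ largest coordinates of $\xi$, with ties broken by a fixed rule. By (12), a $\rho$-approximate solution has fewer than $m/2$ positive coordinates. It can satisfy (13) only if $S\subseteq T(\xi)$.

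If a query has $S\not\subseteq T(\xi)$, the oracle can answer without using $S$. It checks the bounds and then the inequality for $T(\xi)$, which has the smallest left-hand side of all.

Fix the random bits of an algorithm that makes at most $N$ calls, and run it with these answers. Its queries and output define at most $N+1$ sets $T(\xi)$. It succeeds on $X_S$ only if one of them contains $S$. For a uniformly random $S$, this has probability at most $(N+1)2^{-(k-1)}$. Success with probability $1/2$ therefore requires
$$N+1\ge2^{k-2}\ge\tfrac18\,2^{m/(2\rho)}\ge\tfrac18\,\epsilon^{-1/(2\rho)}.\qquad∎$$

For explicitly given $X$, replacing (13) by the constraints of a set cover instance shows that no constant factor is possible in time polynomial in the input length alone, unless P = NP [12].

## 6 Extensions

### 6.1 Joint constraints

Suppose that $r$ rows, each affine in the same vector $z$, must hold simultaneously with probability at least $1-\epsilon$.

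**Proposition 10.** *Under Assumption 1, Theorem 1 holds for the joint constraint with factor $r(\kappa L+9)$. For fair bits, there are instances on which every convex relaxation has factor at least $\frac r4\log_2(1/\epsilon)$.*

*Proof.* Intersect the sets $\mathcal F$ of the individual rows at tolerance $\epsilon$, and apply the union bound.

For the lower bound, take the rows $\sum_{j=1}^mx_{ij}z_{ij}\ge x_{i0}$ on disjoint sets of bits, with $r(m+1)\le2^m$ and $\epsilon=2^{1-m}$. A point that is as in Example 3 on one row, and zero on the others, has risk $\epsilon$. At the average of all these points, the rows fail independently, each with probability $(m+1)2^{-m}$. The risk there is at least $r(m+1)2^{-m-1}\ge rm\epsilon/4$. ∎

### 6.2 Integral parametrization

**Proposition 11.** *Let the $z_j$ be independent with explicitly listed finite supports in $\mathbb Z$. Suppose each takes its smallest value and its largest value with probability at least $p$ each. Then Theorem 1 holds with factor $(L+1)/p+8$.*

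*Proof.* Assume all $f_j\ge0$ for $j\ge1$. The *deficit* of a value of $z_j$ is the increase in $f$ obtained by raising it to the largest value. Define $B_0$ as in Lemma 4. All deficits at a point $v\in B_0$ are at most $-f(v)$. This replaces (6), and the proof of (5) carries over.

List the pairs consisting of an index and a non-largest value by nonincreasing deficit. Let $s_i$ be the sum of the probabilities of the first $i$ pairs. By independence, none of these pairs occurs with probability at most $e^{-s_i}$.

Consider the points outside $H\cup B_0$ whose first occurring pair is the $i$-th. Raising that coordinate to its largest value maps them injectively to points of $H$ in which none of the first $i$ pairs occurs. The total probability outside $H\cup B_0$ is thus at most
$$\sum_i\frac{s_i-s_{i-1}}p\min(\epsilon,e^{-s_i})\le\frac1p\int_0^\infty\min(\epsilon,e^{-s})\,ds=\frac{(L+1)\epsilon}p.$$
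So Proposition 5 holds with factor $(L+1)/p+7$.

For the formulation, generate $z_j$ by asking in turn whether it equals each of its values. In Proposition 6, use one node for each question and grid value, and the conditional probabilities of the two answers in (7). Replace $m$ in the definition of $\gamma$ by the number of questions, and extend $\Gamma$ down to the least scenario probability. Let $y_j$ be the sum of the values of $z_j$, weighted by the flow that selects them. The two inductions are unchanged, and the proof of Theorem 1 applies. ∎

## 7 Concluding remarks

For independent bits with probabilities bounded away from 0 and 1, the loss in tolerance needed to make a linear chance constraint tractable does not grow with the dimension. A logarithmic loss suffices for a single compact LP, and a constant loss suffices in time polynomial in $1/\epsilon$.

Our results are theoretical, and we report no computations. The size of the LP has not been optimized, and the constant and exponent in Theorem 2 are large. It remains open whether that constant can be brought close to 1, whether the algorithm can be derandomized, and whether the $\log\log(1/\epsilon)$ gap between Theorems 1 and 3 can be closed.
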